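\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{knownthm}{Theorem}
\renewcommand{\theknownthm}{\Alph{knownthm}}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\So}{\mathring{S}}
\newcommand{\braket}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\parenth}[1]{\left( #1 \right)}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{Dual Averaging with the Equilibrium Measure\\
And the Minimax Regret of Exp-Concave Learning on a Convex Body}
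\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

%=====================================================================
\begin{abstract}
We study online learning with $\alpha$-exp-concave losses on a convex body $S \subset \Rbb^n$, with no bound on the losses or on their gradients. The Hedge algorithm guarantees a regret of about $\frac{n}{\alpha}\ln t$, which is twice the lower bound known from portfolio selection. We close this gap. On every convex body, the minimax regret is $\frac{1}{\alpha}\bigl(\frac n2 \ln \frac{t}{2\pi} + \ln \Jcal(S)\bigr) + o(1)$, for an explicit affine invariant $\Jcal(S)$ which is largest for simplices and smallest for ellipsoids. The main step is to run dual averaging on densities with respect to the equilibrium measure of $S$, in the sense of pluripotential theory. This measure satisfies a second-order fatness condition, which gives a regret of at most $\frac{n}{2\alpha}\bigl(\ln(1+t/n) + 9\bigr)$ for all $S$ and all $t$. As a special case, we obtain the minimax regret of learning quantum states under the logarithmic loss.
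\end{abstract}

%=====================================================================
\section{Introduction}

Let $S \subset \Rbb^n$ be a convex body, that is, a compact convex set with non-empty interior $\So$. A loss $\ell : S \to \Rbb \cup \{+\infty\}$ is $\alpha$-exp-concave if $e^{-\alpha \ell}$ is concave and not identically zero. We study the sequential game given in Problem~\ref{prob:online}.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\FOR{$t = 1, 2, \dots$}
\STATE The learner picks a point $s^{(t)} \in S$.
\STATE The adversary announces an $\alpha$-exp-concave function $\ell^{(t)}$ on $S$.
\STATE The learner pays $\ell^{(t)}(s^{(t)})$.
\ENDFOR
\end{algorithmic}
\floatname{algorithm}{Problem}
\caption{Online learning with exp-concave losses on a convex body.}
\label{prob:online}
\end{algorithm}

The regret after $t$ rounds, and the minimax regret, are
\[
R^{(t)} = \sum_{\tau=1}^t \ell^{(\tau)}(s^{(\tau)}) - \inf_{s \in S} \sum_{\tau=1}^t \ell^{(\tau)}(s),
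\qquad
V^{(t)}(S) = \inf_{\text{strategies}} \ \sup_{\ell^{(1)}, \dots, \ell^{(t)}} R^{(t)},
\]
where the strategy in the infimum may depend on $t$. The losses are convex, so playing a distribution and paying its expected loss is never better than playing its mean. Replacing $\ell$ by $\alpha\ell$ multiplies the regret by $\alpha$, and we take $\alpha = 1$ from now on.

The problem has its roots in universal coding and in Cover's universal portfolios~\cite{cover91}. There $S$ is a simplex and the losses are log-affine, meaning that $e^{-\ell}$ is affine. This case is completely understood. Averaging over the uniform measure gives regret $n \ln t + \Ocal(1)$, while the Dirichlet$(\frac12, \dots, \frac12)$ measure gives $\frac n2 \ln t + \Ocal(1)$~\cite{kt81,cover96}. The minimax regret is the logarithm of Shtarkov's sum~\cite{shtarkov87,ordentlich98}, and equals~\cite{ordentlich98,xie00}
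\begin{equation}
\label{eq:simplex}
\frac n2 \ln \frac{t}{2\pi} + \ln c_n + o(1), \qquad c_n = \frac{\pi^{(n+1)/2}}{\Gamma\parenth{\frac{n+1}{2}}}.
\end{equation}
Expansions of the same form hold for a fixed regular statistical model~\cite{rissanen96,takeuchi98}.

For general bodies and general exp-concave losses, Hazan, Agarwal and Kale~\cite{hazan07} showed that Hedge with the uniform measure has regret at most $n(1 + \ln(t+1))$. To our knowledge, the coefficient $n$ has not been improved in this generality. It cannot be improved for their algorithm, whose regret on the simplex is $\ln\binom{t+n}{n}$ when every loss is $-\ln s_1$. The difficulty lies at the boundary of $S$. The Dirichlet measure compensates for it one facet at a time, and a general body has no facets. An important example is the set of $d \times d$ density matrices, for which log-affine losses describe the online learning of quantum states~\cite{zimmert22}. The bounds known to us in that case are of order $d^2 \ln t$~\cite{hazan07,tseng25}, without a sharp constant.

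{\def\arraystretch{1.5}
\begin{table}[t]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
Losses & log-affine & exp-concave & exp-concave \\
\hline
Feasible set & simplex & convex body & convex body \\
\hline
Reference measure & Dirichlet~\cite{cover96,xie00} & uniform~\cite{hazan07} & equilibrium (Section~\ref{sec:equilibrium}) \\
\hline
Regret at all times & $\frac n2 \ln t + \Ocal(1)$ & $n \ln (t+1) + n$ & $\frac n2 \ln\parenth{1 + \frac tn} + \frac92 n$ \\
\hline
Minimax regret & $\frac n2 \ln \frac{t}{2\pi} + \ln c_n + o(1)$ & -- & $\frac n2 \ln \frac{t}{2\pi} + \ln \Jcal(S) + o(1)$ (Section~\ref{sec:minimax}) \\
\hline
\end{tabular}
\caption{Regret in dimension $n$, for $\alpha = 1$. The last column is proved in this article.}
\label{table:rates}
\end{table}
}

A related argument appears in Krichene's analysis of dual averaging on a continuum~\cite{krichene15}, which concerns Lipschitz losses. It works in the space of densities on $S$, and reduces a regret bound to a question about mass: one needs a set near the best point on which the cumulative loss is almost minimal, and whose measure is not too small. The set is a homothetic image of a convex piece of $S$, as in~\cite{blum99,hazan07}. The lower bound on its measure is isolated as a hypothesis, uniform fatness~\cite{krichene15,kbtb15}, which gives mass $v\epsilon^n$ to an image of ratio $\epsilon$.

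In this article, we treat fatness as a requirement on the reference measure, and we construct a measure which meets it with exponent $n/2$. The results are shown in Table~\ref{table:rates}. Section~\ref{sec:dual_averaging} gives a regret bound for an arbitrary reference measure. In Section~\ref{sec:equilibrium}, we enlarge the homothetic image by displacements of order $\sqrt\epsilon$, at almost no cost in loss. We then show that the equilibrium measure of $S$ gives mass at least $(\epsilon/384)^{n/2}$ to the enlarged set, wherever it is centered. In Section~\ref{sec:minimax}, we use this estimate to control the boundary, determine $V^{(t)}(S)$ up to $o(1)$, and identify a hardest and an easiest body. Section~\ref{sec:conclusion} discusses what remains open.

%=====================================================================
\section{Dual averaging on $L^2(S, \nu)$}
\label{sec:dual_averaging}

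We first reduce exp-concave losses to log-affine ones, then bound the regret of dual averaging in terms of the reference measure $\nu$.

\subsection{Non-negative affine functions}

We write $|A|$ for the Lebesgue measure of a set $A$, $\|\cdot\|$ for the Euclidean norm, $D(S)$ for the diameter of $S$, and $r(s)$ for the distance from $s \in S$ to the boundary. Let $\Acal$ be the cone of affine functions which are non-negative on $S$. A point $y$ belongs to $S$ if and only if $h(y) \geq 0$ for all $h \in \Acal$. A non-zero $h \in \Acal$ is positive on $\So$. For $s \in \So$ and $h \in \Acal$ we have $\|\nabla h\| \leq h(s)/r(s)$, hence
\begin{equation}
\label{eq:ratio}
|h(s') - h(s)| \leq \frac{\|s' - s\|}{r(s)}\, h(s) \qquad \text{for all } s'.
\end{equation}

Let $\ell$ be exp-concave and $s_0 \in \So$. Then $\ell$ is convex and finite near $s_0$, so it has a subgradient $g$ at $s_0$. The derivative of the concave function $e^{-\ell}$ at $s_0$ in the direction $s - s_0$ is at most $-e^{-\ell(s_0)}\braket{g}{s - s_0}$. Therefore
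\begin{equation}
\label{eq:tangent}
0 \leq e^{\ell(s_0) - \ell(s)} \leq 1 - \braket{g}{s - s_0} \qquad \text{for all } s \in S.
\end{equation}
In particular, the right-hand side is an element of $\Acal$.

\subsection{A general regret bound}

Let $\nu$ be a probability measure on $\So$. Algorithm~\ref{alg:da} is the entropic dual averaging method of~\cite{krichene15} with unit learning rate. It is run on densities with respect to $\nu$, and on the log-affine losses supplied by~\eqref{eq:tangent}. The use of surrogate losses is standard, see~\cite{hazan07,hoeven18}.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\FOR{$t = 1, 2, \dots$}
\STATE Let $L^{(t-1)} = -\sum_{\tau < t} \ln h_\tau$. Minimizing over probability densities $x \in L^2(S,\nu)$, set
\[
x^{(t)} = \argmin_x \int_S \parenth{L^{(t-1)} x + x \ln x} d\nu
= \frac{\prod_{\tau<t} h_\tau}{\int_S \prod_{\tau<t} h_\tau \, d\nu}.
\]
\STATE Play the mean $s^{(t)} = \int_S s\, x^{(t)}(s)\, \nu(ds)$, which lies in $\So$.
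\STATE Take $g^{(t)} \in \partial \ell^{(t)}(s^{(t)})$ and set $h_t(s) = 1 - \braket{g^{(t)}}{s - s^{(t)}}$.
\ENDFOR
\end{algorithmic}
\caption{Entropic dual averaging with reference measure $\nu$.}
\label{alg:da}
\end{algorithm}

Let $\Pcal_t$ be the set of products of $t$ non-zero elements of $\Acal$, scaled so that their maximum on $S$ is $1$.

\begin{lemma}[Dual Averaging Regret]
\label{lemma:regret}
For every sequence of exp-concave losses and every $t$, Algorithm~\ref{alg:da} satisfies
\[
R^{(t)} \leq \sup_{p \in \Pcal_t} \parenth{ -\ln \int_S p \, d\nu }.
\]
\end{lemma}
\begin{proof}
Let $q_t = \prod_{\tau \leq t} h_\tau$. Since $h_t$ is affine,
\[
\frac{\int q_t \, d\nu}{\int q_{t-1}\, d\nu} = \int_S h_t\, x^{(t)} d\nu = h_t(s^{(t)}) = 1,
\]
so $\int q_t\, d\nu = 1$ for all $t$. Multiplying the inequalities~\eqref{eq:tangent} gives $R^{(t)} \leq \ln \max_S q_t$. The right-hand side equals $-\ln \int p \, d\nu$ for $p = q_t / \max_S q_t \in \Pcal_t$.
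\end{proof}

It remains to find a measure under which every $p \in \Pcal_t$ has an integral of order at least $t^{-n/2}$.

%=====================================================================
\section{Dual Averaging with the Equilibrium Measure}
\label{sec:equilibrium}

If $p \in \Pcal_t$ is maximal at $u$, then $p \geq (1-\epsilon)^t$ on the homothetic image $(1-\epsilon)u + \epsilon S$, which suggests taking $\epsilon$ of order $1/t$. No choice of $\nu$ makes all of these images heavy, since $S$ contains of the order of $\epsilon^{-n}$ disjoint ones. We therefore begin by enlarging them.

\subsection{Parabolic homothety and parabolic fatness}

\begin{definition}
\label{def:parabolic}
Let $u \in S$ and $\epsilon \in (0,1)$. For $z \in S$, write $u_z = (1-\epsilon) u + \epsilon z$. A pair $(z, w) \in S \times \Rbb^n$ is admissible if
\begin{equation}
\label{eq:admissible}
\braket{\nabla h}{w}^2 \leq \frac{\epsilon}{4}\, h(u_z)\, h(z) \qquad \text{for all } h \in \Acal.
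\end{equation}
The parabolic image of $S$ with center $u$ and ratio $\epsilon$ is
\[
Y_\epsilon(u) = \{ u_z + w : (z,w) \text{ admissible} \}.
\]
A probability measure $\nu$ on $\So$ is $v$-parabolically fat if $\nu(Y_\epsilon(u)) \geq v\, \epsilon^{n/2}$ for all $u \in S$ and $\epsilon \in (0,1)$.
\end{definition}

Taking $w = 0$ shows that $Y_\epsilon(u)$ contains the usual homothetic image. Since $\epsilon h(z) \leq h(u_z)$, every admissible pair satisfies
\begin{equation}
\label{eq:half}
|\braket{\nabla h}{w}| \leq \tfrac12 h(u_z) \qquad \text{for all } h \in \Acal.
\end{equation}
Thus $h(u_z + w) \geq 0$ for all $h \in \Acal$, and $Y_\epsilon(u) \subset S$. The function $z \mapsto \sqrt{h(u_z) h(z)}$ is concave, so the admissible pairs form a closed convex set. Applying~\eqref{eq:admissible} to a function $h$ with unit gradient parallel to $w$ and with $\min_S h = 0$ gives $\|w\| \leq \frac12 \sqrt\epsilon\, D(S)$. Hence $Y_\epsilon(u)$ is a convex body, and
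\begin{equation}
\label{eq:small}
\|y - u\| \leq 2\sqrt{\epsilon}\, D(S) \qquad \text{for all } y \in Y_\epsilon(u).
\end{equation}

The displacements $w$ can be much longer than $\epsilon$. The next lemma shows that they cost little, because their first-order effects nearly cancel at a maximizer.

\begin{lemma}
\label{lemma:loss}
Let $p \in \Pcal_t$, and let $u \in S$ satisfy $p(u) = 1$. Then
\[
\ln p(y) \geq -\frac32 \cdot \frac{\epsilon t}{1-\epsilon} \qquad \text{for all } y \in Y_\epsilon(u).
\]
\end{lemma}
\begin{proof}
We first prove a scalar inequality: if $a \geq 0$ and $c^2 \leq a(1+a)/4$, then
\begin{equation}
\label{eq:scalar}
\ln(1 + a + c) \geq c - \frac a2.
\end{equation}
The hypothesis gives $|c| \leq (1+a)/2$, so $1 + a + c > 0$. Using $\ln x \geq 1 - 1/x$,
\[
\ln(1+a+c) - c + \frac a2 \geq \frac{a + \frac12 a(1+a) - \frac12 ac - c^2}{1+a+c}.
\]
Both $\frac12 ac$ and $c^2$ are at most $\frac14 a(1+a)$, which proves~\eqref{eq:scalar}.

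Now write $p = \prod_{\tau=1}^t h_\tau$ with $h_\tau \in \Acal$ and $h_\tau(u) = 1$. Since $u$ maximizes $\ln p$ on $S$, we have $\sum_\tau \braket{\nabla h_\tau}{z - u} \leq 0$ for all $z \in S$. In other words,
\[
h_0 := t - \sum_{\tau=1}^t h_\tau \in \Acal, \qquad h_0(u) = 0.
\]
Let $y = u_z + w$ with $(z,w)$ admissible. For $1 \leq \tau \leq t$ we have
\[
h_\tau(y) = (1-\epsilon)(1 + a_\tau + c_\tau), \qquad
a_\tau = \frac{\epsilon\, h_\tau(z)}{1-\epsilon}, \qquad
c_\tau = \frac{\braket{\nabla h_\tau}{w}}{1-\epsilon},
\]
and~\eqref{eq:admissible} reads $c_\tau^2 \leq a_\tau(1 + a_\tau)/4$. By~\eqref{eq:half} applied to $h_0$,
\[
\sum_{\tau=1}^t \braket{\nabla h_\tau}{w} = -\braket{\nabla h_0}{w} \geq -\frac12 h_0(u_z) = -\frac\epsilon2 h_0(z).
\]
Summing~\eqref{eq:scalar} over $\tau$, we obtain
\[
\ln p(y) \geq t \ln(1-\epsilon) - \frac{\epsilon}{2(1-\epsilon)} \parenth{h_0(z) + \sum_{\tau=1}^t h_\tau(z)}
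= t\ln(1-\epsilon) - \frac{\epsilon t}{2(1-\epsilon)}.
\]
The lemma follows from $\ln(1-\epsilon) \geq -\epsilon/(1-\epsilon)$.
\end{proof}

With $\epsilon_t = n/(n+t)$, Lemma~\ref{lemma:loss} gives, for any measure $\nu$ and any $p \in \Pcal_t$ with maximizer $u$,
\begin{equation}
\label{eq:mass_to_regret}
\int_S p \, d\nu \geq e^{-3n/2}\, \nu\bigl(Y_{\epsilon_t}(u)\bigr).
\end{equation}
Together with Lemma~\ref{lemma:regret}, this proves the following bound.

\begin{proposition}
\label{prop:fat_regret}
If $\nu$ is $v$-parabolically fat, then for all $t$, Algorithm~\ref{alg:da} satisfies
\[
R^{(t)} \leq \frac n2 \ln\parenth{1 + \frac tn} + \frac{3n}{2} + \ln \frac1v.
\]
\end{proposition}

\subsection{The equilibrium measure}

The measure we use is described by the ellipses inscribed in $S$. These were introduced by Sarantopoulos~\cite{sarantopoulos91} in order to bound derivatives of polynomials.

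\begin{definition}
\label{def:equilibrium}
For $s \in \So$, let
\[
B_s = \bigl\{ b \in \Rbb^n : \text{there is } z \in S \text{ such that } \braket{\nabla h}{b}^2 \leq h(s)\, h(z) \text{ for all } h \in \Acal \bigr\},
\]
and let $B_s^\circ = \{g : \braket{g}{b} \leq 1 \text{ for all } b \in B_s\}$ be its polar. The equilibrium measure of $S$ is the measure on $\So$ given by
\[
\mu_S(ds) = \frac{n!}{(2\pi)^n}\, |B_s^\circ| \, ds.
\]
\end{definition}

The pairs $(z,b)$ in this definition form a compact convex set, which contains $(s,b)$ whenever $\|b\| \leq r(s)$. So $B_s$ is a symmetric convex body, and by~\eqref{eq:ratio} the density of $\mu_S$ is continuous and positive. The minimum of an affine function $h$ on the (possibly degenerate) ellipse
\begin{equation}
\label{eq:ellipse}
\theta \mapsto \frac{s+z}{2} + \frac{s-z}{2}\cos\theta + b \sin\theta
\end{equation}
is $\frac12(h(s)+h(z)) - \bigl(\frac14(h(s)-h(z))^2 + \braket{\nabla h}{b}^2\bigr)^{1/2}$. Hence $b \in B_s$ if and only if some ellipse~\eqref{eq:ellipse} is contained in $S$.

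\begin{knownthm}[Bedford and Taylor~\cite{bedford86}; Burns, Levenberg, Ma'u and R\'ev\'esz~\cite{burns10}]
\label{thm:mass}
For every convex body $S \subset \Rbb^n$, $\mu_S$ is a probability measure.
\end{knownthm}

In those papers, $(2\pi)^n \mu_S$ is the complex Monge--Amp\`ere measure of the Siciak--Zaharjuta extremal function of $S \subset \mathbb{C}^n$, whose total mass is $(2\pi)^n$. Its density is computed for symmetric bodies in~\cite{bedford86}. For general bodies it is identified in~\cite{burns10} as $n!\,|B_s^\circ|$, where $B_s$, the unit ball of the Baran metric, is described by the ellipses~\eqref{eq:ellipse}. We use nothing else from pluripotential theory.

\begin{example}[Simplex]
On the standard simplex, put $s_0 = 1 - \sum_{i=1}^n s_i$ and $b_0 = -\sum_{i=1}^n b_i$. The ellipse~\eqref{eq:ellipse} lies in $S$ if and only if $b_i^2 \leq s_i z_i$ for $i = 0, \dots, n$. Thus $B_s = \{b : \sum_{i=0}^n b_i^2/s_i \leq 1\}$, and $\mu_S$ is the Dirichlet measure, with density $c_n^{-1} (s_0 \cdots s_n)^{-1/2}$.
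\end{example}

\begin{example}[Cube and ball]
On $[-1,1]^n$, $\mu_S$ is a product of arcsine laws. On the Euclidean unit ball, its density is $c_n^{-1}(1 - \|s\|^2)^{-1/2}$, see~\cite{bedford86}.
\end{example}

\subsection{Regret analysis}

We need two volume inequalities. For every convex body $Y \subset \Rbb^n$ and every origin-symmetric convex body $K \subset \Rbb^n$,
\begin{equation}
\label{eq:volumes}
|Y - Y| \leq 4^n |Y|, \qquad |K|\,|K^\circ| \geq \frac{\pi^n}{n!}.
\end{equation}
The first is due to Rogers and Shephard~\cite{rogers57}. The second is Kuperberg's form of the Bourgain--Milman inequality~\cite{kuperberg08}.

\begin{proposition}
\label{prop:fat}
For every convex body $S \subset \Rbb^n$, the measure $\mu_S$ is $384^{-n/2}$-parabolically fat.
\end{proposition}
\begin{proof}
Let $Y = Y_\epsilon(u)$ and $K = Y - Y$. We claim that
\begin{equation}
\label{eq:inclusion}
\sqrt{\epsilon/6}\; B_y \subset K \qquad \text{for all } y \in Y \cap \So.
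\end{equation}
Write $y = u_z + w$ with $(z,w)$ admissible. Let $b \in B_y$, let $z'$ be the corresponding point in Definition~\ref{def:equilibrium}, and put $\bar z = (z + z')/2$. For $h \in \Acal$ we have $h(y) \leq \frac32 h(u_z)$ by~\eqref{eq:half}. We also have $h(u_z) \leq 2h(u_{\bar z})$ and $h(z') \leq 2h(\bar z)$. Therefore
\[
\braket{\nabla h}{b}^2 \leq h(y)\, h(z') \leq 6\, h(u_{\bar z})\, h(\bar z).
\]
It follows that both pairs $(\bar z, \pm\sqrt{\epsilon/24}\; b)$ are admissible. The two corresponding points of $Y$ differ by $\sqrt{\epsilon/6}\; b$, which proves~\eqref{eq:inclusion}.

Taking polars gives $|B_y^\circ| \geq (\epsilon/6)^{n/2} |K^\circ|$ on $Y \cap \So$. Integrating over $Y$ and using~\eqref{eq:volumes},
\[
\mu_S(Y) \geq \frac{n!}{(2\pi)^n} \parenth{\frac\epsilon6}^{n/2} |Y|\,|K^\circ|
\geq \frac{n!}{(8\pi)^n} \parenth{\frac\epsilon6}^{n/2} |K|\,|K^\circ|
\geq \parenth{\frac{\epsilon}{384}}^{n/2}. \qedhere
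\]
\end{proof}

Since $\ln 384 < 6$, Propositions~\ref{prop:fat_regret} and~\ref{prop:fat} give our first main result.

\begin{theorem}
\label{thm:anytime}
Let $S \subset \Rbb^n$ be a convex body. For every sequence of exp-concave losses and every $t$, Algorithm~\ref{alg:da} with $\nu = \mu_S$ satisfies
\[
R^{(t)} \leq \frac n2 \ln\parenth{1 + \frac tn} + \frac92\, n.
\]
\end{theorem}

The algorithm does not use the horizon, and it reads a single subgradient in each round. By~\eqref{eq:simplex} and Stirling's formula, no bound valid for all $S$ and $t$ can be smaller by more than $\Ocal(n)$ as $t \to \infty$.

%=====================================================================
\section{The minimax regret}
\label{sec:minimax}

We now determine the constant term. For a fixed statistical model, it is given by the integral of the square root of the Fisher determinant~\cite{rissanen96}. Here the adversary may change the model in every round, and the right quantity turns out to be the integral of a pointwise supremum over models.

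\subsection{The information volume of a convex body}

\begin{definition}
An experiment on $S$ is a finite family $m = (m_i)$ of non-zero elements of $\Acal$ with $\sum_i m_i \equiv 1$. Its information matrix at $s \in \So$ is
\[
J_m(s) = \sum_i \frac{\nabla m_i \nabla m_i^\top}{m_i(s)}.
\]
The information volume of $S$ is
\[
\Jcal(S) = \int_{\So} j(s)\, ds, \qquad j(s) = \sup_m \sqrt{\det J_m(s)}.
\]
\end{definition}

We will use the following elementary facts.
\begin{enumerate}
\item[(i)] The set of information matrices at $s$ is convex. Indeed, for $\theta \in (0,1)$, listing the functions $\theta m_i$ and $(1-\theta)m'_k$ together gives an experiment with matrix $\theta J_m(s) + (1-\theta) J_{m'}(s)$. The set is bounded, since $J_m(s) \preceq r(s)^{-2} I$.
\item[(ii)] The barycentric coordinates of a simplex containing $S$ in its interior form an experiment $m^0$. The map $s \mapsto m^0(s)$ is injective, and there is $\gamma > 0$ such that $J_{m^0} \succeq \gamma I$ on $\So$.
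\item[(iii)] By~\eqref{eq:ratio}, if $\|s' - s\| \leq \theta\, r(s)$ with $\theta < 1$, then $(1+\theta)^{-n/2} j(s) \leq j(s') \leq (1-\theta)^{-n/2} j(s)$. So $j$ is continuous, and it is positive by~(ii).
\end{enumerate}
A change of variables shows that $\Jcal$ is invariant under invertible affine maps. The next proposition, proved in the Appendix, shows that it is finite and gives its extreme values.

\begin{proposition}
\label{prop:extremal}
For every convex body $S \subset \Rbb^n$,
\[
n^{-n/2} c_n \leq \Jcal(S) \leq c_n.
\]
Ellipsoids attain the lower bound and simplices attain the upper bound.
\end{proposition}

\begin{theorem}
\label{thm:minimax}
For every convex body $S \subset \Rbb^n$, as $t \to \infty$,
\[
V^{(t)}(S) = \frac n2 \ln \frac{t}{2\pi} + \ln \Jcal(S) + o(1).
\]
The same expansion holds if the adversary is restricted to log-affine losses.
\end{theorem}

We prove the upper bound for all exp-concave losses, and the lower bound using log-affine losses only.

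\subsection{Proof of the upper bound}

As in the work of Xie and Barron on the simplex~\cite{xie00}, we take a Jeffreys-type measure and add a little mass near the boundary. Proposition~\ref{prop:fat} is what allows this on an arbitrary body.

Fix $\eta \in (0,1)$, and write $\Jcal = \Jcal(S)$. For $\varrho > 0$ let $N_\varrho = \{s \in S : r(s) < 2\varrho\}$. The mass $\mu_S(N_\varrho)$ is positive and tends to $0$ with $\varrho$. We can therefore fix $\varrho$ such that
\begin{equation}
\label{eq:layer}
\frac{\eta}{\mu_S(N_\varrho)}\, e^{-3n/2} \parenth{\frac{n}{384}}^{n/2} \geq \frac{(2\pi)^{n/2}}{\Jcal}.
\end{equation}
We run Algorithm~\ref{alg:da} with
\[
\nu(ds) = (1-\eta)\, \frac{j(s)}{\Jcal}\, ds + \eta\, \frac{1_{N_\varrho}(s)}{\mu_S(N_\varrho)}\, \mu_S(ds).
\]
Let $p \in \Pcal_t$, and let $u$ be a maximizer of $p$. In both cases below, the $o(1)$ terms are uniform in $p$.

\paragraph{Case 1: $r(u) < \varrho$.}
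By~\eqref{eq:small}, $Y_{\epsilon_t}(u) \subset N_\varrho$ as soon as $2\sqrt{\epsilon_t}\, D(S) \leq \varrho$. Then~\eqref{eq:mass_to_regret}, Proposition~\ref{prop:fat} and~\eqref{eq:layer} give
\[
\int_S p\, d\nu \geq \frac{\eta\, e^{-3n/2}}{\mu_S(N_\varrho)} \parenth{\frac{n}{384(n+t)}}^{n/2}
\geq \frac{1 - o(1)}{\Jcal} \parenth{\frac{2\pi}{t}}^{n/2}.
\]

\paragraph{Case 2: $r(u) \geq \varrho$.}
Write $p = \prod_\tau h_\tau$ with $h_\tau(u) = 1$, so that $\|\nabla h_\tau\| \leq 1/\varrho$. As $u$ is an interior maximizer, $\sum_\tau \nabla h_\tau = 0$. Hence $(h_\tau/t)_{\tau \leq t}$ is an experiment, and its information matrix at $u$ is $J = \frac1t \sum_\tau \nabla h_\tau \nabla h_\tau^\top$. Let $\tilde J = (1-\eta) J + \eta J_{m^0}(u)$. By (i) and (ii),
\[
J \preceq \frac{\tilde J}{1-\eta}, \qquad \tilde J \succeq \eta\gamma I, \qquad \sqrt{\det \tilde J} \leq j(u).
\]
Choose $\delta \in (0, \varrho)$, depending only on $\eta$, $\varrho$ and $n$, such that $\ln(1+x) \geq x - \frac{1+\eta}{2}x^2$ for $|x| \leq \delta/\varrho$, and $(1 + \delta/\varrho)^{-n/2} \geq 1-\eta$. Put $\beta = \frac{1+\eta}{1-\eta}$. For $\|w\| \leq \delta$ we have $j(u+w) \geq (1-\eta) j(u)$ by (iii), and
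\[
\ln p(u+w) \geq -\frac{1+\eta}{2}\, t\, w^\top J w \geq -\frac{\beta t}{2}\, w^\top \tilde J w.
\]
Since $\tilde J \succeq \eta\gamma I$, the centered Gaussian with covariance $(\beta t \tilde J)^{-1}$ gives mass $1 - o(1)$ to the ball $\|w\| \leq \delta$. Therefore
\[
\int_S p\, d\nu \geq (1-\eta)^2\, \frac{j(u)}{\Jcal} \int_{\|w\| \leq \delta} e^{-\frac{\beta t}{2} w^\top \tilde J w}\, dw
\geq (1 - o(1))\, \frac{(1-\eta)^2}{\Jcal} \parenth{\frac{2\pi}{\beta t}}^{n/2}.
\]

\medskip
Combining the two cases with Lemma~\ref{lemma:regret},
\[
\limsup_{t \to \infty} \parenth{V^{(t)}(S) - \frac n2 \ln\frac{t}{2\pi}} \leq \ln \Jcal + \frac n2 \ln \beta - 2\ln(1-\eta).
\]
Letting $\eta \to 0$ proves the upper bound. \qed

\subsection{Proof of the lower bound}

We start with Shtarkov's argument~\cite{shtarkov87}. A design chooses an experiment for round $\tau$ as a function of the earlier outcomes $i_1, \dots, i_{\tau-1}$. The outcome $i_\tau$ is an index of the chosen experiment $m$, and the loss in that round is $-\ln m_{i_\tau}$. For a sequence $\mathbf{i}$ of $t$ outcomes, let $P_s(\mathbf i)$ be the product of the $t$ numbers $m_{i_\tau}(s)$. Given a strategy of the learner, let $Q(\mathbf i)$ be the product of the numbers $m_{i_\tau}(s^{(\tau)})$. The point $s^{(\tau)}$ depends only on earlier outcomes, so $\sum_{\mathbf i} Q(\mathbf i) = 1$. The regret on $\mathbf i$ is $\ln(\max_s P_s(\mathbf i) / Q(\mathbf i))$. Hence, for every design,
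\begin{equation}
\label{eq:shtarkov}
e^{V^{(t)}(S)} \geq \sum_{\mathbf i} \max_{s \in S} P_s(\mathbf i).
\end{equation}

We use a design with two stages, a device familiar from quantum estimation~\cite{gill00}. Fix $\eta \in (0, \frac12)$. Since $j$ is continuous and integrable, and by~\eqref{eq:ratio}, there are finitely many disjoint closed cubes $C_k \subset \So$, $k \geq 1$, with centers $z_k$, such that
\begin{equation}
\label{eq:cubes}
\sum_k |C_k|\, j(z_k) \geq (1-\eta)\Jcal(S), \qquad |h(s) - h(z_k)| \leq \eta\, h(z_k) \quad \text{for all } s \in C_k,\ h \in \Acal.
\end{equation}
For each $k$, choose an experiment $m^k$ whose matrix $J_k = J_{m^k}(z_k)$ satisfies $\sqrt{\det J_k} \geq (1-\eta)\, j(z_k)$.

The first stage repeats $m^0$ for $t_0$ rounds. The sets $m^0(C_k)$ are disjoint and compact. Let $\hat k$ be the index of one which is closest to the vector of empirical frequencies. By Chebyshev's inequality, we can fix $t_0$, independently of $t$, so that $P_s(\hat k = k) \geq 1-\eta$ for all $k$ and all $s \in C_k$. The second stage repeats $m^{\hat k}$ for the remaining $t_1 = t - t_0$ rounds.

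Let $P^0_s$ be the law of the first stage, and let $P^k_s$ be the law of $t_1$ independent outcomes of $m^k$. A sum of maxima is at least the maximum of the sum, so~\eqref{eq:shtarkov} gives
\begin{equation}
\label{eq:two_stage}
e^{V^{(t)}(S)} \geq \sum_k \sum_{\mathbf i''} \ \sum_{\mathbf i' : \hat k(\mathbf i') = k} \max_{s \in C_k} P^0_s(\mathbf i') P^k_s(\mathbf i'')
\geq (1-\eta) \sum_k \sum_{\mathbf i''} \max_{s \in C_k} P^k_s(\mathbf i'').
\end{equation}

Fix $k$. Let $E_k$ be the set of sequences $\mathbf i''$ in which every outcome $i$ occurs $N_i \geq (1 - 2\eta)\, t_1\, m^k_i(z_k)$ times. By~\eqref{eq:cubes} and Chebyshev's inequality, $P^k_s(E_k) \to 1$ uniformly in $s \in C_k$. For $\mathbf i'' \in E_k$ and $s \in C_k$,
\[
-\nabla_s^2 \ln P^k_s(\mathbf i'') = \sum_i N_i\, \frac{\nabla m^k_i (\nabla m^k_i)^\top}{m^k_i(s)^2} \succeq \sigma\, t_1 J_k, \qquad \sigma = \frac{1-2\eta}{(1+\eta)^2}.
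\]
Let $\hat s$ maximize $P^k_s(\mathbf i'')$ over the convex set $C_k$. By first-order optimality,
\[
P^k_s(\mathbf i'') \leq P^k_{\hat s}(\mathbf i'') \exp\parenth{-\frac{\sigma t_1}{2} (s - \hat s)^\top J_k (s - \hat s)} \qquad \text{for all } s \in C_k.
\]
Integrating over $C_k$ and summing over $E_k$,
\[
(1 - o(1))\, |C_k| = \int_{C_k} P^k_s(E_k)\, ds \leq \parenth{\frac{2\pi}{\sigma t_1}}^{n/2} \frac{1}{\sqrt{\det J_k}} \sum_{\mathbf i''} \max_{s \in C_k} P^k_s(\mathbf i'').
\]
We insert this in~\eqref{eq:two_stage}, and use~\eqref{eq:cubes} and $t_1/t \to 1$, to obtain
\[
e^{V^{(t)}(S)} \geq (1 - o(1))\, (1-\eta)^3 \parenth{\frac{\sigma t}{2\pi}}^{n/2} \Jcal(S).
\]
Letting $t \to \infty$ and then $\eta \to 0$ completes the proof of Theorem~\ref{thm:minimax}. \qed

\medskip
The last step can also be applied to a single cube and to the experiment $m^0$, whose losses are smooth and bounded on $S$. It then gives the lower bound $\frac n2 \ln t - \Ocal(1)$. So the leading coefficient is $n/2$ even against such losses.

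\subsection{Learning quantum states}

Let $S_d$ be the set of $d \times d$ positive semidefinite Hermitian matrices of trace $1$, with $d \geq 2$. It is a convex body in an affine space of dimension $n = d^2 - 1$. The elements of $\Acal$ are the maps $\rho \mapsto \tr(A\rho)$ with $A \succeq 0$, and experiments are quantum measurements. The log-affine losses $-\ln \tr(A\rho)$ are those studied in~\cite{zimmert22,tseng25}.

\begin{corollary}
The minimax regret of learning a state in $S_d$ under the logarithmic loss is
\[
\frac{d^2-1}{2} \ln \frac{t}{2\pi} + \ln \Jcal(S_d) + o(1).
\]
For a qubit, it equals $\frac32 \ln \frac{t}{6\pi} + 2\ln \pi + o(1)$.
\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{thm:minimax}. The set $S_2$ is a three-dimensional ball, so Proposition~\ref{prop:extremal} gives $\Jcal(S_2) = 3^{-3/2} c_3 = 3^{-3/2}\pi^2$.
\end{proof}

%=====================================================================
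\section{Concluding Remarks}
\label{sec:conclusion}

We determined the minimax regret of exp-concave learning on an arbitrary convex body, up to a vanishing term (Theorem~\ref{thm:minimax}). The shape of the body enters only through the constant term, and by Proposition~\ref{prop:extremal} the difference between the hardest and the easiest body is $\frac n2 \ln n$. The proof resembles the homothety argument in~\cite{krichene15}, with two changes: the homothety is replaced by its parabolic version, and the Lebesgue measure by the equilibrium measure. These changes also give a bound which is uniform in the body and in the horizon (Theorem~\ref{thm:anytime}).

Our results say nothing about running time. With the uniform reference measure, the densities $x^{(t)}$ are log-concave, and their means can be approximated by sampling. With the equilibrium measure, the Lebesgue densities of the iterates are in general not log-concave. We do not know whether the coefficient $n/2$ can be reached in polynomial time when $S$ is given by a separation oracle.

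Finally, the $o(1)$ term in Theorem~\ref{thm:minimax} may depend on $S$, so we have shown that the simplex is hardest only in the limit. It would be interesting to know whether it maximizes $V^{(t)}(S)$ for every $t$, and to evaluate $\Jcal(S_d)$ for $d \geq 3$.

%=====================================================================
\begin{thebibliography}{99}

\bibitem{bedford86}
E.~Bedford and B.~A. Taylor.
The complex equilibrium measure of a symmetric convex set in $\Rbb^n$.
\emph{Transactions of the American Mathematical Society}, 294:705--717, 1986.

\bibitem{blum99}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs.
\emph{Machine Learning}, 35:193--205, 1999.

\bibitem{burns10}
D.~Burns, N.~Levenberg, S.~Ma'u, and Sz.~R\'ev\'esz.
Monge--Amp\`ere measures for convex bodies and Bernstein--Markov type inequalities.
\emph{Transactions of the American Mathematical Society}, 362:6325--6340, 2010.

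\bibitem{cover91}
T.~M. Cover.
Universal portfolios.
\emph{Mathematical Finance}, 1:1--29, 1991.

\bibitem{cover96}
T.~M. Cover and E.~Ordentlich.
Universal portfolios with side information.
\emph{IEEE Transactions on Information Theory}, 42:348--363, 1996.

\bibitem{gill00}
R.~D. Gill and S.~Massar.
State estimation for large ensembles.
\emph{Physical Review A}, 61:042312, 2000.

\bibitem{hazan07}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem{hoeven18}
D.~van~der Hoeven, T.~van Erven, and W.~Kot{\l}owski.
The many faces of exponential weights in online learning.
In \emph{Conference on Learning Theory}, 2018.

\bibitem{kiefer60}
J.~Kiefer and J.~Wolfowitz.
The equivalence of two extremum problems.
\emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem{krichene15}
W.~Krichene.
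Dual averaging on compactly-supported distributions and application to no-regret learning on a continuum.
arXiv:1504.07720, 2015.

\bibitem{kbtb15}
W.~Krichene, M.~Balandat, C.~Tomlin, and A.~Bayen.
The Hedge algorithm on a continuum.
In \emph{International Conference on Machine Learning}, 2015.

\bibitem{kt81}
R.~Krichevsky and V.~Trofimov.
The performance of universal encoding.
\emph{IEEE Transactions on Information Theory}, 27:199--207, 1981.

\bibitem{kuperberg08}
G.~Kuperberg.
From the Mahler conjecture to Gauss linking integrals.
\emph{Geometric and Functional Analysis}, 18:870--892, 2008.

\bibitem{ordentlich98}
E.~Ordentlich and T.~M. Cover.
The cost of achieving the best portfolio in hindsight.
\emph{Mathematics of Operations Research}, 23:960--982, 1998.

\bibitem{rissanen96}
J.~Rissanen.
Fisher information and stochastic complexity.
\emph{IEEE Transactions on Information Theory}, 42:40--47, 1996.

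\bibitem{rogers57}
C.~A. Rogers and G.~C. Shephard.
The difference body of a convex body.
\emph{Archiv der Mathematik}, 8:220--233, 1957.

\bibitem{sarantopoulos91}
Y.~Sarantopoulos.
Bounds on the derivatives of polynomials on Banach spaces.
\emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 110:307--312, 1991.

\bibitem{shtarkov87}
Yu.~M. Shtarkov.
Universal sequential coding of single messages.
\emph{Problems of Information Transmission}, 23(3), 1987.

\bibitem{takeuchi98}
J.~Takeuchi and A.~R. Barron.
Asymptotically minimax regret by Bayes mixtures.
In \emph{IEEE International Symposium on Information Theory}, 1998.

\bibitem{tseng25}
W.-F. Tseng, K.-C. Chen, Z.-H. Xiao, and Y.-H. Li.
Online learning of quantum states with logarithmic loss via VB-FTRL.
In \emph{Algorithmic Learning Theory}, 2025.

\bibitem{xie00}
Q.~Xie and A.~R. Barron.
Asymptotic minimax regret for data compression, gambling, and prediction.
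\emph{IEEE Transactions on Information Theory}, 46:431--445, 2000.

\bibitem{zimmert22}
J.~Zimmert, N.~Agarwal, and S.~Kale.
Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states.
In \emph{Conference on Learning Theory}, 2022.

\end{thebibliography}

%=====================================================================
\appendix
\section{Omitted proofs}

\subsection{Inscribed ellipses and information matrices}

\begin{lemma}
\label{lemma:duality}
For every $s \in \So$,
\[
B_s = \{ b \in \Rbb^n : b^\top J_m(s)\, b \leq 1 \text{ for all experiments } m \}.
\]
\end{lemma}
\begin{proof}
If $b \in B_s$, with corresponding point $z$, then
\[
b^\top J_m(s)\, b = \sum_i \frac{\braket{\nabla m_i}{b}^2}{m_i(s)} \leq \sum_i m_i(z) = 1.
\]

Conversely, suppose that $b^\top J_m(s)\, b \leq 1$ for all $m$. The set
\[
G = \{ g \in \Rbb^n : 1 + \braket{g}{y - s} \geq 0 \text{ for all } y \in S \}
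\]
is a convex body with $0$ in its interior. For $g \in G$, let $\Psi(g)$ be the supremum of $\sum_i \pi_i \braket{g_i}{b}^2$ over all finite convex combinations $g = \sum_i \pi_i g_i$ with $\pi_i > 0$ and $g_i \in G$. Then $\Psi$ is bounded and concave, and $\Psi(g) \geq \braket{g}{b}^2$.

If $\sum_i \pi_i g_i = 0$, then the functions $m_i(y) = \pi_i(1 + \braket{g_i}{y - s})$ form an experiment with $J_m(s) = \sum_i \pi_i g_i g_i^\top$. Hence $\Psi(0) \leq 1$. Let $q$ be a supergradient of $\Psi$ at $0$, and put $z = s + q$. Then
\[
\braket{g}{b}^2 \leq 1 + \braket{g}{z - s} \qquad \text{for all } g \in G.
\]
For a non-zero $h \in \Acal$, we apply this to $g = \nabla h / h(s) \in G$ and obtain $\braket{\nabla h}{b}^2 \leq h(s) h(z)$. In particular $h(z) \geq 0$ for all $h \in \Acal$, so $z \in S$. Thus $b \in B_s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:extremal}}

\begin{proof}
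Let $\kappa_n$ be the volume of the Euclidean unit ball. By Theorem~\ref{thm:mass} and the duplication formula for $\Gamma$,
\[
\int_{\So} \frac{|B_s^\circ|}{\kappa_n}\, ds = \frac{(2\pi)^n}{n!\, \kappa_n} = c_n.
\]
For the two inequalities, it therefore suffices to show that for every $s \in \So$,
\begin{equation}
\label{eq:pointwise}
n^{-n/2}\, \frac{|B_s^\circ|}{\kappa_n} \leq j(s) \leq \frac{|B_s^\circ|}{\kappa_n}.
\end{equation}
For $J \succ 0$, the polar of the ellipsoid $E(J) = \{b : b^\top J b \leq 1\}$ has volume $\kappa_n \sqrt{\det J}$. By Lemma~\ref{lemma:duality}, $B_s \subset E(J_m(s))$ whenever $J_m(s) \succ 0$. Taking polars gives the upper bound in~\eqref{eq:pointwise}.

For the lower bound we use the argument of Kiefer and Wolfowitz~\cite{kiefer60}. Let $J^\star$ maximize the determinant over the closure of the set of information matrices at $s$. This closure is compact and convex, and $\sqrt{\det J^\star} = j(s) > 0$. First-order optimality for $\ln\det$ gives $\tr\bigl((J^\star)^{-1} J_m(s)\bigr) \leq n$, hence $J_m(s) \preceq nJ^\star$, for every $m$. By Lemma~\ref{lemma:duality}, $E(nJ^\star) \subset B_s$. Taking polars, $|B_s^\circ| \leq \kappa_n n^{n/2} j(s)$.

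On the standard simplex, the experiment $m = (s_0, \dots, s_n)$ has $\det J_m(s) = (s_0 \cdots s_n)^{-1}$. The Dirichlet integral of $(s_0 \cdots s_n)^{-1/2}$ equals $c_n$, so the upper bound is attained.

On the unit ball, an element of $\Acal$ has the form $h(y) = a + \braket{g}{y}$ with $\|g\| \leq a$. Hence
\[
g^\top (I - ss^\top)\, g \leq a^2 - \braket{g}{s}^2 = h(s)\, h(-s).
\]
It follows that every experiment satisfies
\[
\tr\bigl((I - ss^\top) J_m(s)\bigr) \leq \sum_i m_i(-s) = 1,
\]
which for $n = 3$ is the qubit case of the Gill--Massar inequality~\cite{gill00}. By the inequality of arithmetic and geometric means, $(1 - \|s\|^2) \det J_m(s) \leq n^{-n}$. Therefore
\[
\Jcal(S) \leq n^{-n/2} \int_{\|s\| < 1} (1 - \|s\|^2)^{-1/2}\, ds = n^{-n/2} c_n,
\]
so the lower bound is attained. Affine invariance extends these two computations to all simplices and all ellipsoids.
\end{proof}

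\end{document}
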